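# A Short Proof of Sebő's Theorem on Conservative Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of Sebő's characterizations of conservativeness and of optimal joins in connected bipartite graphs with weights $\pm1$. The proof rests on one exchange between two joins, and never changes the graph, the weights or the root. For arbitrary rational weights, the same exchange yields a local search for optimal $T$-joins, and hence for shortest paths in undirected graphs without negative cycles. With standard scaling and rounding of the weights, this search is strongly polynomial.

## 1 Conservative Pairs and Rooted Joins

Conforti and Rizzi [1] designed a shortest path algorithm for undirected graphs without negative cycles, and used it to prove the structure theorem of Sebő [8]. In this paper we prove that theorem from first principles in about a page. Separately, we obtain an algorithm that needs no recursion or contraction.

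Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and $m$ edges. Loops and parallel edges are allowed. A *pair* $(G,w)$ adds a real weight $w(e)$ to each edge. We put $w(F)=\sum_{e\in F}w(e)$ and $E_-=\{e: w(e)<0\}$. The pair is *conservative* if no cycle has negative weight. It is a *unit pair* if all weights are $\pm1$, and a *bipartite unit pair* if moreover $G$ is bipartite.

Paths repeat no node, may consist of a single node, and are identified with their edge sets. The cut $\delta(D)$ is the set of edges with exactly one end in $D\subseteq V$. We write $\Delta$ for symmetric difference and $F\Delta e$ for $F\Delta\{e\}$.

For an even set $T\subseteq V$, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. Every spanning tree contains one. An $\emptyset$-join is called *Eulerian*, and is an edge-disjoint union of cycles.

Fix a *root* $r\in V$. A *$v$-join* is an $(\{r\}\Delta\{v\})$-join, and it is *optimal* if no $v$-join is lighter. Thus $(G,w)$ is conservative exactly when $\emptyset$ is an optimal $r$-join.

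**Remark 1.1** *Let $X$ be a $u$-join and $Y$ a $v$-join. Then $X\Delta Y$ contains a $u$–$v$ path, and $X\Delta P$ is a $y$-join for every $u$–$y$ path $P$. Moreover,*

$$w(X\Delta Q)+w(Y\Delta Q)=w(X)+w(Y)\qquad\text{for every }Q\subseteq X\Delta Y. \tag{1}$$

*Proof:* The first two claims follow from the parities of the degrees. In (1), each edge of $Q$ passes from one of the two sets to the other. □

Section 2 determines how an optimal join in a unit pair meets the cuts defined by the distances from $r$. Section 4 reads off Sebő's theorem, in the form of Theorems 4.3 and 4.4 of [1]. These two sections use only Remark 1.1. Section 3 contains the algorithm and can be skipped by a reader interested only in the theorem.

The proofs in [8] and [1] are inductive: they switch the signs of weights, contract edges, and follow the distances through these operations. In [1] this takes two invariance theorems, a terminating recursion, a lemma generating all conservative bipartite unit pairs, and a joint induction for the two characterizations. Here all of that is replaced by inequality (2) below, which shows that a certain path stays at low distance. This use of (2) is the step that we believe to be new. See [4] and [9] for accounts of the theorem and its consequences.

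The other ingredients have precedents. Comparing optimal solutions attached to the two ends of an edge is familiar from proofs of Gallai's lemma on matchings [6]. It also appears in [9, Lemma 1.5], where the resulting path is then contracted. Improving a list of solutions by symmetric differences, without shrinking, goes back to [6, Section 9.3] for matchings and to Sebő [7] for joins. The latter is the closest predecessor of Section 3. The edge heights and threshold graphs used there are the analogues for joins of those of Cygan, Gabow and Sankowski [2, Section 6] for weighted matchings.

## 2 Exchange, Move and Count

In this section $(G,w)$ is a unit pair. It need not be bipartite or conservative.

The *distance* $\lambda(v)$ is the weight of an optimal $v$-join. For an integer $i$, let $G^i$ be the subgraph induced by the nodes of distance at most $i$. Let $\mathcal D$ be the set of all node sets of components of the graphs $G^i$. Put $\delta_{D,v}=0$ if $v\in D$, and $\delta_{D,v}=1$ otherwise.

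### 2.1 Exchange

**Lemma 2.1** *Let $X$ be an optimal $u$-join, $Y$ an optimal $v$-join, and $P\subseteq X\Delta Y$ a $u$–$v$ path. Then $X\Delta P$ is an optimal $v$-join.*

*Proof:* By (1), the $v$-join $X\Delta P$ and the $u$-join $Y\Delta P$ have total weight $\lambda(v)+\lambda(u)$. So both are optimal. □

### 2.2 Move

**Lemma 2.2** *Let $u,v\in D\in\mathcal D$ and let $X$ be an optimal $u$-join. Then some optimal $v$-join differs from $X$ only in edges with both ends in $D$.*

*Proof:* Let $D$ be a component of $G^i$. Since we can walk from $u$ to $v$ inside $D$, it suffices to treat distinct nodes $u,v$ joined by an edge $e$. Take an optimal $v$-join $Y$ and a $u$–$v$ path $P\subseteq X\Delta Y$. By Lemma 2.1, $X\Delta P$ is an optimal $v$-join. We show that $P$ stays in $D$.

Let $y$ be a node of $P$, and let $Q$ be the part of $P$ from $u$ to $y$. Both $X\Delta Q$ and $Y\Delta e\Delta Q$ are $y$-joins. Hence, by (1),

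$$2\lambda(y)\;\le\; w(X\Delta Q)+w(Y\Delta Q)+1\;=\;\lambda(u)+\lambda(v)+1\;\le\;2i+1. \tag{2}$$

As $\lambda(y)$ is an integer, $\lambda(y)\le i$. So $P$ lies in $G^i$, and therefore in $D$. □

### 2.3 Count

**Theorem 2.3** *In a unit pair, every optimal $v$-join $J$ satisfies*

$$|(J\Delta E_-)\cap\delta(D)|=\delta_{D,v}\qquad\text{for all }D\in\mathcal D. \tag{3}$$

*Proof:* *Case 1: $v\in D$.* Let $e=xy\in\delta(D)$ with $x\in D$, so that $\lambda(y)>\lambda(x)$. By Lemma 2.2, some optimal $x$-join $X$ agrees with $J$ on $e$. The set $X\Delta e$ is a $y$-join, so it is heavier than $X$. This says that $e\in X$ exactly when $e$ is negative. Hence $e\notin J\Delta E_-$.

*Case 2: $v\notin D$.* Take any $u\in D$ and an optimal $u$-join $X$. Follow a $v$–$u$ path in $J\Delta X$ up to its first node $z$ in $D$, and call this part $R$. By Lemma 2.2, some optimal $z$-join $Z$ agrees with $X$ on $R$. Then $R\subseteq J\Delta Z$, so $J\Delta R$ is an optimal $z$-join by Lemma 2.1. By Case 1, $J\Delta R$ agrees with $E_-$ on $\delta(D)$. Hence $(J\Delta E_-)\cap\delta(D)=R\cap\delta(D)$, which consists of the last edge of $R$. □

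## 3 Computing Optimal T-joins

Now let $w$ be arbitrary and fix an even set $T\subseteq V$. In this section only, a *$v$-join* means a $(T\Delta\{r\}\Delta\{v\})$-join. Remark 1.1 is unaffected, and the $r$-joins are the $T$-joins.

A *family* consists of one $v$-join $J_v$ for each node $v$. It is *optimal* if all its members are. Procedure *Improve* receives a family and returns one of the following:

(i) The assertion that the family is optimal.

(ii) A node $y$ and a $y$-join lighter than $J_y$.

It runs the two operations below, *Clean* and then *Relax*. It returns (i) if neither of them finds a lighter join.

### 3.1 Clean

Put $P_{uv}=J_u\Delta J_v$. We call a family *clean* if $P_{uv}$ is a $u$–$v$ path for all $u,v$. (The word has a different meaning in [1].)

While some $P_{uv}$ is not a $u$–$v$ path, *Clean* deletes such a path from it, leaving a nonempty Eulerian set $C$. It considers two replacements: $J_u$ by $J_u\Delta C$, and $J_v$ by $J_v\Delta C$. By (1), the two changes of weight add up to zero. If one is negative, *Clean* stops with output (ii). Otherwise both are zero, and *Clean* makes one of the replacements, choosing it to maximize

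$$\|k\|^2=\sum_{e\in E}k(e)^2,\qquad\text{where }k(e)=|\{x\in V: e\in J_x\}|.$$

**Remark 3.1** *After at most $mn^2$ replacements,* Clean *has found a lighter join or a clean family with the original weights.*

*Proof:* The two replacements turn $k$ into $k+d$ and $k-d$, where $d\in\{0,\pm1\}^E$ has support $C$. Since $\|k+d\|^2+\|k-d\|^2=2\|k\|^2+2|C|$, the chosen one increases the integer $\|k\|^2$. This integer never exceeds $mn^2$. □

### 3.2 Relax

*Relax* receives a clean family. It examines every edge $e=uv$, with its ends in both orders, and every node $y$ of the path $P_{uv}$. With $Q$ the part of $P_{uv}$ from $u$ to $y$, it tests whether

$$w(J_y)\le w(J_u\Delta Q)\qquad\text{and}\qquad w(J_y)\le w(J_v\Delta e\Delta Q). \tag{4}$$

The sets on the right are the two $y$-joins from the proof of Lemma 2.2. So a failed test gives output (ii).

**Theorem 3.2** *A clean family that passes all the tests (4) is optimal.*

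*Proof:* Put $\ell(v)=w(J_v)$, and define the *height* of an edge $e=uv$ by

$$h(e)=\tfrac12\big(\ell(u)+\ell(v)+|w(e)|\big).$$

The tests give two facts about every edge $e=uv$.

(a) *$h(e)\ge\ell(u)$, with equality if $e\in J_u\Delta E_-$.*

Indeed, the second test with $Q=\emptyset$ gives $\ell(u)\le w(J_v\Delta e)\le\ell(v)+|w(e)|$, which is the inequality. If $e\in J_u\Delta E_-$, the same test with the ends reversed gives $\ell(v)\le w(J_u\Delta e)=\ell(u)-|w(e)|$. Then $h(e)\le \ell(u)$.

(b) *$h(g)\le h(e)$ for every edge $g$ of $P_{uv}$.*

Let $g=xy$, and let $Q_x,Q_y$ be the parts of $P_{uv}$ from $u$ to $x$ and to $y$. They differ only in $g$, so we can name the ends of $g$ so that $w(J_u\Delta Q_y)=w(J_u\Delta Q_x)+|w(g)|$. The first test at $x$, the second test at $y$, and (1) give

$$2h(g)=\ell(x)+|w(g)|+\ell(y)\le w(J_u\Delta Q_y)+w(J_v\Delta e\Delta Q_y)\le 2h(e).$$

For real $t$, let $H^t$ consist of the nodes with $\ell\le t$ and the edges with $h\le t$. By (a), it is a subgraph of $G$. Let $K$ be a component of $H^t$. By (b), $P_{uv}\subseteq E(K)$ for every edge $uv$ of $K$. Hence *all the joins $J_u$ with $u\in V(K)$ agree outside $E(K)$.*

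For $F\subseteq E$, let $d_K(F)$ count the ends in $V(K)$ of the edges of $F\setminus E(K)$, a loop having two ends. We claim that

$$d_K(J_v\Delta E_-)=\begin{cases}0&\text{if }v\in V(K),\\ 1&\text{otherwise.}\end{cases} \tag{5}$$

Suppose $v\in V(K)$, and let $e\notin E(K)$ have an end $x\in V(K)$. Then $h(e)>t\ge\ell(x)$, so $e\notin J_x\Delta E_-$ by (a). As $J_v$ and $J_x$ agree on $e$, the first case follows.

Suppose $v\notin V(K)$. Take $u\in V(K)$, and let $R$ be the part of $P_{vu}$ from $v$ to its first node $z$ in $K$. Since $J_u$ and $J_z$ agree on $R$, we have $R\subseteq P_{vz}$. Both are $v$–$z$ paths, so $R=P_{vz}$. Thus $J_v\Delta E_-=(J_z\Delta E_-)\Delta R$. The first case, applied to $z$, now gives $d_K(J_v\Delta E_-)=d_K(R)=1$. This proves (5).

Let $J$ be any $v$-join. The number $d_K(F)$ has the parity of $|F\cap\delta(V(K))|$, and the Eulerian set $J\Delta J_v$ meets every cut in an even number of edges. So (5) implies

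$$d_K(J\Delta E_-)\ge d_K(J_v\Delta E_-). \tag{6}$$

Finally, sum $d_K(F)$ over the components $K$ of $H^t$. An end $x$ of an edge $e\in F$ is counted exactly when $\ell(x)\le t<h(e)$. By (a) and the definition of $h$, the two intervals belonging to $e$ have total length $|w(e)|$. Therefore

$$w(J)-w(E_-)=\sum_{e\in J\Delta E_-}|w(e)|=\int_{-\infty}^{\infty}\sum_K d_K(J\Delta E_-)\,dt .$$

By (6), the right side is smallest for $J=J_v$. □

The last step is the usual lower bound from a fractional packing of cuts, as in Edmonds and Johnson [3].

### 3.3 Improve

Remark 3.1 and Theorem 3.2 show that *Improve* is correct. It is strongly polynomial, since it makes at most $mn^2$ replacements and $O(mn)$ tests.

As in [1], we pass from improvement to optimization by the method of Schulz, Weismantel and Ziegler [10], which we spell out. Its one external ingredient is the rounding theorem of Frank and Tardos [5]:

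*Given $w\in\mathbb Q^m$, one can find in strongly polynomial time a vector $\bar w\in\mathbb Z^m$, with entries of $O(m^3)$ bits, such that $w\cdot b$ and $\bar w\cdot b$ have the same sign for all $b\in\{0,\pm1\}^m$.*

This theorem serves only to make a polynomial bound strongly polynomial.

**Theorem 3.3** *For a pair with rational weights, an optimal $T$-join can be computed in strongly polynomial time. In such time one can also find either a negative cycle or, if there is none, shortest paths from $r$ to all nodes.*

*Proof:* Suppose first that $w$ is integral, with $|w(e)|<2^L$ for all $e$. Start with a family contained in a spanning tree. For $j=L,L-1,\dots,0$, use the weights $w_j=\lfloor w/2^j\rfloor$ and call *Improve* until it returns (i). After each output (ii), replace $J_y$ by the lighter join.

At the start of each phase, every $J_v$ is within $m$ of the optimum. For $j=L$ this holds because $w_L\in\{0,-1\}^E$. For $j<L$ it holds because $J_v$ is optimal for $w_{j+1}$ and $w_j-2w_{j+1}\in\{0,1\}^E$. So each phase makes at most $nm+1$ calls. At the end the family is optimal for $w$, and $J_r$ is an optimal $T$-join.

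For rational $w$, run this algorithm on $\bar w$. It has the same optimal joins as $w$, and $L=O(m^3)$.

Now take $T=\emptyset$. If $w(J_r)<0$, any decomposition of $J_r$ into cycles includes a negative one. Otherwise the pair is conservative. In that case any $r$–$v$ path $P\subseteq J_v$ has $w(P)\le w(J_v)$, since $J_v\setminus P$ is Eulerian. Every $r$–$v$ path is a $v$-join, so $P$ is a shortest one. □

**Remark 3.4** If $G$ has a perfect matching, one of minimum weight is obtained by the usual reduction: take $T=V$ and add $1+\sum_e|w(e)|$ to every weight. We claim no gain in running time over known algorithms for any of these problems.

## 4 Sebő's Theorem

We return to the $v$-joins of Section 1 and the notation of Section 2. Recall that $G$ is connected, so that all distances are defined. The following two statements are due to Sebő [8], the first having been conjectured by Frank.

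**Theorem 4.1** *A bipartite unit pair is conservative if and only if*

$$|E_-\cap\delta(D)|=\delta_{D,r}\qquad\text{for all }D\in\mathcal D. \tag{7}$$

**Theorem 4.2** *In a conservative bipartite unit pair, a $v$-join $J$ is optimal if and only if*

$$w(J\cap\delta(D))=\delta_{D,v}-\delta_{D,r}\qquad\text{for all }D\in\mathcal D. \tag{8}$$

*Proof of Theorems 4.1 and 4.2:* We first recall, as in [1], why each edge $e=xy$ lies in $\delta(D)$ for exactly one $D\in\mathcal D$. Let $X$ be an optimal $x$-join and $Y$ an optimal $y$-join. The joins $X\Delta e$ and $Y\Delta e$ show that $|\lambda(x)-\lambda(y)|\le1$. The Eulerian set $X\Delta Y\Delta e$ has even size because $G$ is bipartite, so $\lambda(x)+\lambda(y)$ is odd. Say $\lambda(y)=\lambda(x)+1$. Then $e\in\delta(D)$ exactly when $D$ is the component of $G^{\lambda(x)}$ containing $x$.

Next, since the weights are $\pm1$, every edge set $J$ satisfies

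$$w(J\cap\delta(D))=|(J\Delta E_-)\cap\delta(D)|-|E_-\cap\delta(D)|. \tag{9}$$

Summing (9) over $\mathcal D$ shows that all $v$-joins satisfying (3) have the same weight. By Theorem 2.3, the optimal ones are among them. Hence *a $v$-join is optimal if and only if it satisfies (3).*

For $v=r$ and $J=\emptyset$, this statement is Theorem 4.1. In a conservative pair, (7) and (9) make (3) equivalent to (8), which gives Theorem 4.2. □

**Remark 4.3** Sebő's explicit description of an optimal $v$-join $J$ in a conservative bipartite unit pair [1, Remark 4.6] follows as well. The set $J\cap\delta(D)$ is the symmetric difference of the sets counted in (3) and (7). So it is:

- empty, if $D$ contains both $r$ and $v$;
- one positive edge, if $D$ contains $r$ but not $v$;
- one negative edge, if $D$ contains $v$ but not $r$;
- empty or two edges of opposite signs, if $D$ contains neither.
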